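# A Short Convergence Proof for a Penalized Conditional Descent Method in Relaxed Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Keywords:** Armijo rule, Conditional descent method, Penalty functions, Relaxed controls, Semilinear parabolic equations, State constraints

**2010 AMS:** 49M05, 49M25, 65N30

## Abstract

Kokkinis proposed a penalized conditional descent method for semi-discrete relaxed optimal control problems with a semilinear parabolic state equation and integral state constraints. His main theorem states that, on a fixed mesh and for bounded multiplier sequences, the accumulation points of the method are admissible and extremal. A short self-contained proof is given here. It assumes that the data are continuously differentiable in the state, and that one semilinear term is monotone and the other Lipschitz. The proof rests on a single first-order expansion that is uniform over all relaxed controls. The same expansion shows that the penalty index tends to infinity when the initial trial steps have a divergent sum. An example shows that this can fail for summable steps.

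## 1. Introduction

Relaxed controls form a compact convex set even when the set of control values is not convex, which makes them well suited to conditional descent (Frank–Wolfe) methods. Their theory is presented by Warga [1] and Gamkrelidze [2]. Warga [3] used them in a descent method. Chryssoverghi et al. combined Frank–Wolfe steps with penalties in [4], and treated semilinear parabolic problems in [5]. Kokkinis [6] applied such a method to a semi-discrete parabolic problem whose cost and constraints involve the gradient of the state. His main result, [6, Theorem 5.1], is that the accumulation points are admissible and extremal if the multiplier sequences are bounded.

The argument in [6] is the last link of a long chain. It relies on equicontinuity of the states and Ascoli's theorem, on continuity and perturbation results of Chryssoverghi and Bacopoulos [7], on continuity of the adjoint state with respect to the control, and on a consistency lemma. The proof that the penalty index tends to infinity is referred to [5].

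In this paper the chain is replaced by one lemma. The cost and the constraints are appended to the state, so that every functional, penalized or not, becomes a $C^1$ function of the endpoint of one ordinary differential system. One Gronwall estimate then shows that these functionals are continuous and that their difference quotients converge *uniformly* over all pairs of controls. The theorem is proved under a subset of the assumptions of [6], listed as (A1)–(A3) below, and no result of [4]–[7] is used.

The simplification has three sources:

1. The directional derivative is a uniform limit of continuous functions, so its continuity needs no separate proof. Adjoint states belonging to different controls are never compared.
2. At each penalty level the Armijo test has one acceptance threshold, valid for all iterates. The inner loop is therefore handled by summation, without extracting subsequences.
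3. The penalty terms, the state gradient and the Hamiltonian formula are all covered by the same computation.

The tools themselves are classical. Appending integrals to the state is the usual reduction to Mayer form. The expansion is a form of the variation formula in [2, Chapters 5 and 6], and pairing an increment with the adjoint is the method of Rozonoer [8]. Uniform sufficient descent is a theme of Polak [9]. The closest analysis of the line search is that of Hale et al. [10], who treat relaxed controls for ordinary differential equations without state constraints and use a uniform bound on second derivatives. Such a bound is not available here. Malitsky and Ochs [11] analyze conditional gradient steps in finite dimensions, taking a uniform first-order error bound as a hypothesis. The final passage to the limit is the standard penalty argument, as in [6], with the multipliers normalized as in McShane [12].

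Section 2 states the problem and the assumptions. Section 3 proves the uniform expansion, and Section 4 proves the convergence theorem. Section 5 gives an example concerning the trial steps. The mesh is fixed throughout, and the mesh refinement results of [6] are not considered.

## 2. The semi-discrete optimal control problem

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $Q:=\Omega\times(0,T)$, and let $U\subset\mathbb R$ be compact and nonempty. The inner product of $L^2(\Omega)$ is denoted by $(\cdot,\cdot)$. A *relaxed control* is a weakly measurable map $r$ from $Q$ to the probability measures on $U$. The set of relaxed controls is denoted by $R$. We write
$$h(x,t,r):=\int_U h(x,t,u)\,r(x,t)(du),\qquad h(x,t,r'-r):=h(x,t,r')-h(x,t,r).$$

We use the following standard facts [1, Chapter IV]. The set $R$ is convex, and it is compact and metrizable in the weak\* topology of $L^1(Q;C(U))^*$. If $h$ is bounded, measurable in $(x,t)$ and continuous in $u$, then $h(x,t,r)$ is measurable on $Q$, and $r\mapsto\int_Q h(x,t,r)\,dxdt$ is continuous on $R$.

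Fix a triangulation $\{E_i\}$ of a polyhedral subdomain of $\Omega$. Let $V^n\subset H_0^1(\Omega)$ be the space of continuous piecewise affine functions that vanish outside this subdomain. Let $R^n$ be the set of $r\in R$ that are independent of $x$ on each $E_i\times(0,T)$. This set is convex. It is also closed, since it is defined by the equations
$$\int_{E_i\times(0,T)}\varphi(x,t)\,\chi(r(x,t))\,dxdt=0,$$
where $\chi\in C(U)$ and $\varphi$ is bounded and measurable with zero mean over $E_i$ for each $t$. Only two properties of the discretization will be used:

- $V^n$ is finite dimensional, and its elements have bounded values and gradients.
- $R^n$ is a nonempty closed convex subset of $R$.

We collect the diffusion and convection terms in the form
$$a(t,y,v):=\sum_{i,j=1}^d\int_\Omega a_{ij}(x,t)\frac{\partial y}{\partial x_i}\frac{\partial v}{\partial x_j}\,dx+\sum_{i=1}^d\Big(a_{0i}(t)\frac{\partial y}{\partial x_i},v\Big).$$
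The state associated with $r$ is the absolutely continuous function $y:[0,T]\to V^n$ satisfying
$$(y',v)+a(t,y,v)=(f(t,y,r)-b(t,y,r),v)\quad\forall v\in V^n,\ \text{a.e. in }(0,T),\tag{2.1}$$
with a prescribed value $y(0)\in V^n$. The functionals are
$$J_m(r):=\int_Q g_m(x,t,y,\nabla y,r)\,dxdt-\varepsilon_m,\qquad m=0,\dots,q_2.$$
Here $\varepsilon_0=0$, and the other $\varepsilon_m$ are the feasibility tolerances of [6], which we absorb in $J_m$. The problem, called $DROCP_b$ in [6], is to minimize $J_0$ over the *admissible* controls. These are the $r\in R^n$ with
$$J_m(r)=0\quad(1\le m\le q_1),\qquad J_m(r)\le0\quad(q_1<m\le q_2).$$

The following assumptions hold throughout. They are part of (H2), (H3) and (H7) of [6]. The symbol $\bar y$ denotes the gradient argument of $g_m$.

**(A1)** The coefficients $a_{ij}$ and $a_{0i}$ belong to $L^\infty(Q)$.

**(A2)** The functions $b,b_y,f,f_y$ are continuous on $\bar Q\times\mathbb R\times U$, and $g_m,g_{my},g_{m\bar y}$ are continuous on $\bar Q\times\mathbb R^{d+1}\times U$.

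**(A3)** For a.e. $(x,t)$ and all $u$, the function $b$ is nondecreasing in $y$, and $f$ is Lipschitz in $y$ with a fixed constant $L$.

Given numbers $\lambda_0,\dots,\lambda_{q_2}$, set $g:=\sum_m\lambda_mg_m$ and define the Hamiltonian
$$H(x,t,y,\bar y,z,u):=z\,[f(x,t,y,u)-b(x,t,y,u)]+g(x,t,y,\bar y,u).$$
The adjoint state $z:[0,T]\to V^n$ solves
$$-(z',v)+a(t,v,z)=\big(z(f_y-b_y)+g_y,\,v\big)+(g_{\bar y},\nabla v)\quad\forall v\in V^n,\qquad z(T)=0,\tag{2.2}$$
where the derivatives are evaluated along $r$ and its state. We write $DJ(r,r'-r)$ for the right derivative of $J(r+\alpha(r'-r))$ at $\alpha=0$.

A control $r\in R^n$ is *extremal* if there are multipliers with $\lambda_0\ge0$, $\lambda_m\ge0$ for $m>q_1$, and $\sum_m|\lambda_m|=1$, such that
$$\sum_{m=0}^{q_2}\lambda_mDJ_m(r,r'-r)=\int_QH(x,t,y,\nabla y,z,r'-r)\,dxdt\ge0\quad\forall r'\in R^n,\tag{2.3}$$
$$\lambda_mJ_m(r)=0,\qquad q_1<m\le q_2.\tag{2.4}$$
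These are conditions (3.10) and (3.11) of [6].

## 3. A uniform expansion of the functionals

Let $v_1,\dots,v_N$ be an $L^2$-orthonormal basis of $V^n$. For $X=(c_1,\dots,c_N,w_0,\dots,w_{q_2})\in\mathbb R^\nu$, with $\nu:=N+q_2+1$, put $y:=\sum_ic_iv_i$. Let $F(t,X,r)$ be the right-hand side of the system
$$c_i'=(f(t,y,r)-b(t,y,r),v_i)-a(t,y,v_i),\qquad w_m'=\int_\Omega g_m(x,t,y,\nabla y,r)\,dx,\tag{3.1}$$
with initial values $c_i(0)=(y(0),v_i)$ and $w_m(0)=-\varepsilon_m$. The equations for $c$ are (2.1), and $w_m(T)=J_m(r)$. The field $F$ is affine in $r$ and independent of $w$. We set $F(t,X,r'-r):=F(t,X,r')-F(t,X,r)$.

Recall Carathéodory's theorem [13, Section I.5]. Suppose that a vector field is measurable in $t$ and that, on each ball, it is bounded and Lipschitz in $X$, uniformly for a.e. $t$. Then the initial value problem has a unique maximal absolutely continuous solution. If this solution stays bounded, it is defined on all of $[0,T]$.

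**Lemma 3.1.** *Under (A1)–(A3), system (3.1) has a unique solution $X_r$ on $[0,T]$ for every $r\in R$, and all these solutions lie in one closed ball $B$. There are a constant $K$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $r\in R$, $X,Y\in B$ and a.e. $t$,*
$$|F(t,X,r)|\le K,\qquad|F_X(t,X,r)|\le K,\qquad|F_X(t,X,r)-F_X(t,Y,r)|\le\omega(|X-Y|).\tag{3.2}$$

*Proof.* When $X$ ranges over a ball, the pair $(y(x),\nabla y(x))$ stays in a compact set and is Lipschitz in $X$, uniformly in $x$. The functions in (A2) are bounded and uniformly continuous on compact sets, and each $r(x,t)$ has mass one. Together with (A1), this shows that $F$ is $C^1$ in $X$ and satisfies estimates of the form (3.2) on every ball. Hence Carathéodory's theorem applies.

By (A3), $y\,(f-b)(x,t,y,u)\le y\,(f-b)(x,t,0,u)+Ly^2$. The form $a$ is bounded on the finite-dimensional space $V^n$. Therefore
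$$\tfrac12\big(|c|^2\big)'=(f(t,y,r)-b(t,y,r),y)-a(t,y,y)\le C(1+|c|^2),$$
with $C$ independent of $r$. Gronwall's inequality bounds $c$ independently of $r$. Then $w'$ is bounded, and so is $w$. □

**Lemma 3.2.** *Assume (A1)–(A3), and let $J(r):=P(X_r(T))$ with $P\in C^1(\mathbb R^\nu)$. Let $p$ solve the linear problem*
$$-p'=F_X(t,X_r,r)^{\mathsf T}p,\qquad p(T)=\nabla P(X_r(T)).\tag{3.3}$$
*Then $J$ is bounded and continuous on $R$, and as $\alpha\downarrow0$,*
$$\frac{J(r+\alpha(r'-r))-J(r)}{\alpha}\ \longrightarrow\ DJ(r,r'-r)=\int_0^Tp\cdot F(t,X_r,r'-r)\,dt\tag{3.4}$$
*uniformly for $(r,r')\in R\times R$. In particular, $(r,r')\mapsto DJ(r,r'-r)$ is continuous.*

*Proof.* The functional $J$ is bounded because $X_r(T)\in B$. For $r,\tilde r\in R$, put
$$\Delta:=X_{\tilde r}-X_r,\qquad e(t):=\int_0^tF(\tau,X_r(\tau),\tilde r-r)\,d\tau.$$
We have
$$\Delta(t)=e(t)+\int_0^t\big[F(\tau,X_{\tilde r},\tilde r)-F(\tau,X_r,\tilde r)\big]\,d\tau,$$
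and the last integrand has norm at most $K|\Delta|$. Gronwall's inequality gives
$$|\Delta(t)|\le|e(t)|+Ke^{KT}\int_0^T|e(\tau)|\,d\tau.\tag{3.5}$$
We use this estimate twice.

First, fix $r$ and let $\tilde r\to r$ along a sequence. Each component of $e(t)$ has the form $\int_Qh(x,\tau,\tilde r-r)\,dxd\tau$, where $h$ is bounded, measurable in $(x,\tau)$, continuous in $u$ and independent of $\tilde r$. Thus $e(t)\to0$ for every $t$, while $|e|\le2KT$. By (3.5) and dominated convergence, $\Delta(T)\to0$. Hence $J$ is continuous.

Second, take $\tilde r=r+\alpha(r'-r)$ with $0<\alpha\le1$. Since $F$ is affine in the control, $|e|\le2KT\alpha$. So (3.5) gives $|\Delta|\le C\alpha$, with $C$ depending only on $K$ and $T$. Moreover,
$$\begin{aligned}\Delta'&=F(t,X_r+\Delta,r)-F(t,X_r,r)+\alpha F(t,X_r+\Delta,r'-r)\\&=F_X(t,X_r,r)\Delta+\alpha F(t,X_r,r'-r)+\theta,\end{aligned}$$
where, by (3.2),
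$$|\theta|\le|\Delta|\,\omega(|\Delta|)+2K\alpha|\Delta|\le C\alpha\,\big(\omega(C\alpha)+2K\alpha\big).$$
By (3.3), the terms containing $F_X$ cancel in the derivative of $p\cdot\Delta$:
$$(p\cdot\Delta)'=\alpha\,p\cdot F(t,X_r,r'-r)+p\cdot\theta.$$
We have $\Delta(0)=0$ and $|p|\le e^{KT}\max_B|\nabla P|$. Also, $\nabla P$ is uniformly continuous on $B$. It follows that
$$J(\tilde r)-J(r)=p(T)\cdot\Delta(T)+o(\alpha)=\alpha\int_0^Tp\cdot F(t,X_r,r'-r)\,dt+o(\alpha),$$
with both remainders uniform in $r$ and $r'$. This proves (3.4).

For fixed $\alpha$, the quotient in (3.4) is continuous in $(r,r')$, because $J$ is continuous. Its uniform limit is therefore continuous. □

The Hamiltonian formula is a special case. Take $P(X)=\sum_m\lambda_mw_m$. Since $F$ does not depend on $w$, the last $q_2+1$ components of $p$ are the constants $\lambda_m$. With $z:=\sum_{i=1}^Np_iv_i$,
$$p\cdot F(t,X,r)=\int_\Omega H(x,t,y,\nabla y,z,r)\,dx-a(t,y,z).$$
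The first $N$ equations of (3.3) read $-p_i'=\partial(p\cdot F)/\partial c_i$, $p_i(T)=0$. They are exactly (2.2) with $v=v_i$. The term $a(t,y,z)$ cancels from $p\cdot F(t,X_r,r'-r)$, so (3.4) becomes
$$\sum_{m=0}^{q_2}\lambda_mDJ_m(r,r'-r)=\int_QH(x,t,y,\nabla y,z,r'-r)\,dxdt.\tag{3.6}$$
Thus the equality in (2.3) holds for all controls and all multipliers.

## 4. Discrete penalized conditional descent method

Let $\rho,\sigma\in(0,1)$ and $\zeta_k\in(0,1]$. Let $\beta^l$ and $M_m^l$ be positive, with $\beta^l\to0$ and $M^l_m\to\infty$ as $l\to\infty$. The penalized functionals are
$$J^l(r):=J_0(r)+\frac12\sum_{m=1}^{q_1}M_m^lJ_m(r)^2+\frac12\sum_{m=q_1+1}^{q_2}M_m^l\max(0,J_m(r))^2.$$
Each $J^l$ is a $C^1$ function of $X_r(T)$, so Lemma 3.2 applies to it. The method of [6] is the following, with $r_k$ denoting the current iterate.

**Algorithm**

*Step 1.* Start from $k=0$, $l=1$ and any $r_0\in R^n$.

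*Step 2.* Let $\bar r_k$ minimize $DJ^l(r_k,r'-r_k)$ over $r'\in R^n$, and let $d_k$ be the minimum value.

*Step 3.* If $|d_k|\le\beta^l$, record $r^l:=r_k$, increase $l$ by one and go to Step 2. Otherwise continue with Step 4.

*Step 4.* Let $\alpha_k$ be the first number $\alpha$ in the list $\zeta_k,\sigma\zeta_k,\sigma^2\zeta_k,\dots$ for which
$$J^l(r_k+\alpha(\bar r_k-r_k))-J^l(r_k)\le\rho\,\alpha\,d_k.$$

*Step 5.* Take any $r_{k+1}\in R^n$ with $J^l(r_{k+1})=J^l(r_k+\alpha_k(\bar r_k-r_k))$, increase $k$ by one and go to Step 2.

The multipliers attached to $r^l$ are $\lambda_0^l:=1$ and
$$\lambda_m^l:=M_m^lJ_m(r^l)\quad(1\le m\le q_1),\qquad\lambda_m^l:=M_m^l\max(0,J_m(r^l))\quad(q_1<m\le q_2).\tag{4.1}$$
An accumulation point of $(r^l)$ means the limit of a subsequence along which $l\to\infty$. Part (ii) of the next theorem contains [6, Theorem 5.1].

**Theorem 4.1.** *Assume (A1)–(A3).*

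*(i) Steps 2 and 4 can always be carried out. If $\sum_k\zeta_k=\infty$, then $l\to\infty$, and $(r^l)$ has accumulation points in $R^n$.*

*(ii) For any choice of $\zeta_k\in(0,1]$, every admissible accumulation point of $(r^l)$ is extremal. If the sequences $(\lambda_m^l)$ are bounded, then every accumulation point is admissible and extremal, with $\lambda_0>0$.*

*Proof.* (i) The minimum in Step 2 exists, by Lemma 3.2 and the compactness of $R^n$. The choice $r'=r_k$ shows that $d_k\le0$.

Fix $l$. By the uniformity in (3.4), there is $\eta\in(0,1]$ such that
$$J^l(r+\alpha(r'-r))-J^l(r)\le\alpha\big[DJ^l(r,r'-r)+(1-\rho)\beta^l\big]$$
for all $r,r'\in R^n$ and $0<\alpha\le\eta$. Step 4 is reached only when $d_k<-\beta^l$, and then $d_k+(1-\rho)\beta^l\le\rho d_k$. So every trial step $\alpha\le\eta$ passes the test. The search therefore ends with $\alpha_k=\zeta_k$ or $\alpha_k>\sigma\eta$. In both cases $\alpha_k\ge\sigma\eta\zeta_k$, and hence
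$$J^l(r_k)-J^l(r_{k+1})\ge\rho\sigma\eta\beta^l\zeta_k.$$
Since $J^l$ is bounded and $\sum_k\zeta_k=\infty$, this cannot hold for all sufficiently large $k$. Thus the Algorithm leaves every level $l$. Accumulation points exist because $R^n$ is compact.

(ii) Put $\mu_m^l:=\lambda_m^l/\sum_j|\lambda_j^l|$, and note that the denominator is at least $1$. By the chain rule and Steps 2 and 3,
$$\sum_{m=0}^{q_2}\lambda_m^lDJ_m(r^l,r'-r^l)=DJ^l(r^l,r'-r^l)\ge-\beta^l\qquad\forall r'\in R^n.$$
The same lower bound then holds with $\mu_m^l$ in place of $\lambda_m^l$.

Let $r$ be an accumulation point. Choose a subsequence along which $r^l\to r$ and $\mu_m^l\to\lambda_m$ for every $m$. The limits satisfy $\sum_m|\lambda_m|=1$, $\lambda_0\ge0$, and $\lambda_m\ge0$ for $m>q_1$. The continuity of $DJ_m$ gives
$$\sum_{m=0}^{q_2}\lambda_mDJ_m(r,r'-r)\ge0\qquad\forall r'\in R^n.$$
Together with (3.6), this is (2.3). If $m>q_1$ and $J_m(r)<0$, then $J_m(r^l)<0$ for large $l$ in the subsequence, and so $\lambda_m=0$. Hence (2.4) holds whenever $r$ is admissible.

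Finally, suppose that the sequences $(\lambda_m^l)$ are bounded. Then $\lambda_0>0$, and $\lambda_m^l/M_m^l\to0$ for $m\ge1$. By (4.1) and the continuity of $J_m$, we obtain $J_m(r)=0$ for $1\le m\le q_1$ and $\max(0,J_m(r))=0$ for $m>q_1$. Thus $r$ is admissible. □

## 5. An example

In [6] the numbers $\zeta_k$ are only required to lie in $(0,1]$, and it is asserted that $l\to\infty$. The example below shows that this assertion needs a further condition, such as the one in Theorem 4.1(i). The statement of [6, Theorem 5.1] is not affected, since it concerns only accumulation points of $(r^l)$.

**Example 5.1.** Let $Q=(0,1)\times(0,1)$ and $U=\{0,1\}$. Take the state equation $y_t-y_{xx}=0$, any mesh on $[0,1]$, the integrand $g_0=u$, and no state constraints. Then
$$J^l(r)=J_0(r)=\int_Qr(x,t)\{1\}\,dxdt,$$
which is affine in $r$. Let $(\zeta_k)$ be any summable sequence in $(0,1)$, and start from the Dirac control $r_0=\delta_1$.

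Step 2 gives $\bar r_k=\delta_0$ and $d_k=-J_0(r_k)$, and Step 4 accepts $\alpha_k=\zeta_k$. Consequently,
$$|d_k|=\prod_{j<k}(1-\zeta_j)\ \ge\ \prod_{j=0}^\infty(1-\zeta_j)>0.$$
If $\beta^1$ is smaller than the infinite product, the Algorithm stays at $l=1$ and never produces $r^1$.

## 6. Conclusion

On a fixed mesh and under (A1)–(A3), the convergence theorem of [6] follows from the Gronwall estimate (3.5). This estimate gives both the continuity of the functionals and their uniform first-order expansion. The expansion in turn gives the Hamiltonian formula, the continuity of the directional derivatives and a uniform Armijo threshold. Bounded multipliers are needed only to obtain admissibility and $\lambda_0>0$. Divergence of $\sum_k\zeta_k$ is needed only to ensure that the method produces an infinite sequence $(r^l)$.
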